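\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.8cm]{geometry}

\newcommand{\F}{\mathbb{F}}
\newcommand{\la}{\lambda}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\st}{{\rm st}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rev}{rev}
\DeclareMathOperator{\Res}{Res}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}[theo]{Lemma}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{cor}[theo]{Corollary}
\theoremstyle{definition}
\newtheorem{deff}[theo]{Definition}
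\newtheorem{rem}[theo]{Remark}
\newtheorem{example}[theo]{Example}

\title{Bordered linearizations of rational matrices\\ from non-minimal representations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
P\'erez and Quintana linearized rational matrices given as $R(\la)=D(\la)+C(\la)A(\la)^{-1}B(\la)$, with polynomial blocks, on the sets where this representation is minimal. We remove the minimality assumption. We border their pencils with constant matrices assembled directly from the data. For every representation over an algebraically closed field, the bordered pencil and one of its submatrices have exactly the finite zero and pole elementary divisors of $R(\la)$. A second, larger bordering also gives the structure at infinity, minimal bases and minimal indices. The new pencils may be singular even if $R(\la)$ is regular, and no construction that is polynomial in the data and always gives the correct zeros can avoid this. If $A(\la)$ is $n\times n$, $R(\la)$ is $m\times m$ and the blocks have degree at most $d$, the first pencil can be taken of order $(2n+m)(n+1)d$. Every construction that is affine in the data and always gives the correct finite zeros needs order at least $2n(n+1)d+n+m$. The two numbers coincide for $m=d=1$.
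\end{abstract}

\section{Introduction}

Consider a $p\times m$ rational matrix $R(\la)$. Its structural data are its zeros and poles, finite and infinite, with their partial multiplicities, together with its minimal indices. The finite zeros that are not poles are the eigenvalues of $R(\la)$, and computing them is the rational eigenvalue problem. A standard approach to this problem is to pass to a matrix pencil that carries the same data \cite{AB,strong,local,SuBai,VD81}.

In applications $R(\la)$ often comes with a representation, or realization,
\begin{equation}\label{eq:R}
R(\la)=D(\la)+C(\la)A(\la)^{-1}B(\la),
\end{equation}
in which the four blocks are polynomial matrices and $A(\la)$ is $n\times n$ and regular. Converting \eqref{eq:R} to state-space form takes computations that may introduce errors. P\'erez and Quintana \cite{PQ} avoided the conversion by assembling a pencil $\cL(\la)$ directly from the coefficients of the blocks, in arbitrary polynomial bases. Their main theorem \cite[Theorem 3.4]{PQ} says that $\cL(\la)$ is a linearization of $R(\la)$ in a set $\Omega$, provided that
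\begin{equation}\label{eq:FG}
F(\la):=\begin{bmatrix}A(\la)&B(\la)\end{bmatrix}\quad\text{and}\quad
G(\la):=\begin{bmatrix}A(\la)\\-C(\la)\end{bmatrix}
\end{equation}
have no eigenvalues in $\Omega$. Their results at infinity and on minimal indices need further rank conditions.

When these minimality conditions fail, $\cL(\la)$ may have spurious eigenvalues and wrong multiplicities. Other direct constructions have the same limitation. Block full rank linearizations \cite{BFR} also rest on rank conditions, the Fiedler-like pencils of \cite{BBM,BB} inherit the eigenvalues of the given system matrix, and the treatment of scalar rational equations in \cite{RVV} assumes that there are no common factors. The methods we know for arbitrary input first compute something from the data. One can deflate the non-minimal part of a linear system matrix by staircase reductions \cite{linsys,VD81}. One can also compress a Hankel or Loewner pencil formed from a Laurent expansion or from values of $R(\la)$ \cite{selfconj,MA}.

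The aim of this work is to obtain a direct construction that is correct for \emph{every} realization \eqref{eq:R}. We prove the following.
\begin{enumerate}
\item Each pencil of \cite{PQ} can be bordered with constant matrices so that the result $\cM(\la)$ is equivalent to the direct sum of a minimal linear system matrix of $R(\la)$, an identity and a zero block (Theorem \ref{thm:main}). No rank decision is needed to form $\cM(\la)$. In the monomial basis no arithmetic is needed either, apart from changes of sign.
\item A second bordering gives a pencil $\cS(\la)$ that is strictly equivalent to the direct sum of a strongly minimal linear system matrix of $R(\la)$ and singular blocks with indices $0$ and $1$ (Theorem \ref{thm:inf}). All the structural data of $R(\la)$ can be read from it.
\item The new pencils are larger than $\cL(\la)$, and they are not in general linearizations in the sense of \cite{local}, because of the additional singular blocks. Both costs are unavoidable for constructions that are affine in the data (Theorem \ref{thm:lower}). Among these, a suitable choice of $\cM(\la)$ has maximal rank within a factor $2$ of the optimum, and exactly optimal maximal rank for linear realizations. For $m=p$ its order is within a factor $1+m/(2n)$ of the optimum (Corollary \ref{cor:opt}).
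\end{enumerate}

Several ingredients are classical. Lemma \ref{lem:compress} is a version of the Kalman decomposition for descriptor systems, close to the reductions in \cite{BT,linsys,VD81}. Block Toeplitz matrices have long been used to test coprimeness \cite{BKAK,Rosen}. The polynomials $\Res_r$ and $\Res_\ell$ in Appendix \ref{app} are determinantal resultants \cite{Buse}. What is new, to our knowledge, is that the whole reduction can be encoded in one pencil that is affine in the data, together with the lower bound on the size of such a pencil.

Section \ref{sec:prelim} fixes the notation. The two constructions occupy Sections \ref{sec:finite} and \ref{sec:inf}, and Section \ref{sec:ex} works out a small case. Section \ref{sec:rec} deals with eigenvectors, minimal bases and minimal indices. Section \ref{sec:lower} contains the lower bounds, and Section \ref{sec:concl} lists what remains open.

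\section{Preliminaries}\label{sec:prelim}

The field $\F$ is algebraically closed, and $n,m,p\geq1$. The argument $\la$ is dropped when no confusion can arise. In a direct sum, $0$ stands for a zero block that may be rectangular or empty.

\subsection{Polynomial and rational matrices}

The rank of a rational matrix is taken over $\F(\la)$. A finite eigenvalue of a polynomial matrix $Q$ is a point $\la_0\in\F$ with $\rank Q(\la_0)<\rank Q$. We write $[Q]_j$ for the coefficient of $\la^j$ in $Q$. For a pencil $L=L_1\la+L_0$ we put $L(\infty):=L_1$ and $\rev_1L:=L_0\la+L_1$. The partial multiplicities of $L$ at infinity are those of $\rev_1L$ at $0$.

Zeros and poles of a rational matrix $R$, and their elementary divisors, are defined by the Smith--McMillan form. The invariant orders of $R$ at infinity are the exponents in the local Smith--McMillan form of $R(1/\la)$ at $0$.

The polynomial system matrix of the realization \eqref{eq:R} is
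\begin{equation}\label{eq:P}
P(\la)=\begin{bmatrix}A(\la)&B(\la)\\-C(\la)&D(\la)\end{bmatrix}.
\end{equation}
It has state matrix $A$ and transfer function matrix $R$, and $\rank P=n+\rank R$. It is \emph{minimal at} $\la_0$ if the matrices in \eqref{eq:FG} have rank $n$ at $\la_0$. For a linear system matrix we allow $\la_0=\infty$, and minimality in $\F\cup\{\infty\}$ is called \emph{strong minimality} \cite{linsys}. The system matrices that we construct may have an empty state matrix, in which case they are minimal everywhere.

\begin{theo}[{\cite[Ch.~3, Theorem 4.1]{Rosen}, \cite[Section 3]{local}}]\label{thm:Rosen}
If $P$ is minimal at $\la_0\in\F$, then the elementary divisors of $P$ and of $A$ at $\la_0$ are, respectively, the zero and the pole elementary divisors of $R$ at $\la_0$.
\end{theo}

In the sense of \cite{local}, a \emph{linearization of $R$ in} $\Omega\subseteq\F$ is a linear system matrix, minimal in $\Omega$, whose transfer function matrix equals $R_1\diag(R,I_s)R_2$ for some rational matrices $R_1,R_2$ that are defined and invertible at all points of $\Omega$. Such a pencil has the zero elementary divisors of $R$ in $\Omega$, and its null spaces have the same dimensions as those of $R$.

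We need Rosenbrock's equivalence also for matrices whose leading block is singular.

\begin{deff}\label{def:equiv}
The \emph{state part} $\cM^\st$ of a polynomial matrix $\cM$ is obtained by deleting its last $p$ rows and its last $m$ columns. We write $\cM\sim\cM'$ if $\cM'=E\cM V$ with unimodular matrices
\begin{equation}\label{eq:EV}
E=\begin{bmatrix}E_{11}&0\\E_{21}&I_p\end{bmatrix},\qquad V=\begin{bmatrix}V_{11}&V_{12}\\0&I_m\end{bmatrix}.
\end{equation}
We write $\cM\approx\cM'$ if $E$ and $V$ can be taken constant.
\end{deff}

In this situation $(\cM')^\st=E_{11}\cM^\st V_{11}$. If the state parts are regular, the transfer function matrices are equal. Note also that $V$ does not change the last $m$ entries of a vector.

\subsection{Minimal bases and minimal indices}

Let $\cV\subseteq\F(\la)^t$ be a subspace. A \emph{minimal basis} of $\cV$ is a polynomial basis with least sum of degrees, and these degrees are the \emph{minimal indices} of $\cV$. The right and left minimal bases and indices of $R$ are those of its null spaces $\cN_r(R)$ and $\cN_\ell(R)$. We use two facts from \cite{Forney}. A minimal basis has full rank at every $\la_0\in\F$. Moreover, each polynomial vector of degree at most $j$ in $\cV$ is a combination of the vectors of degree at most $j$ in any minimal basis. Hence
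\begin{equation}\label{eq:count}
\#\{\text{minimal indices}\le j\}=\dim_{\F(\la)}\operatorname{span}\{v\in\cV\cap\F[\la]^t:\deg v\le j\}.
\end{equation}

We denote by $\cC(\cV)\subseteq\F^t$ the span of the coefficients of all polynomial vectors in $\cV$. A constant row vector annihilates $\cC(\cV)$ if and only if it annihilates $\cV$. Therefore $\cC(\cV)$ is spanned by the coefficients of any one polynomial basis of $\cV$. For the same reason it is spanned by the values of the polynomial vectors in $\cV$, and also by their Taylor coefficients at any fixed point of $\F$.

\subsection{Block minimal basis pencils associated with a realization}

Let $K_A,K_D$ be pencils whose rows are minimal bases. Let the columns of $N_A^T$ and $N_D^T$ be minimal bases of their right null spaces, of dimensions $n$ and $m$. (The case of an empty $K_i$ with $N_i=I$ is allowed.) Up to the order of the block rows, the pencils of \cite{PQ}, which build on \cite{BKL}, are
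\begin{equation}\label{eq:L}
\cL=\begin{bmatrix}K\\M\end{bmatrix},\qquad K=\begin{bmatrix}K_A&0\\0&K_D\end{bmatrix},\qquad M=\begin{bmatrix}M_A&M_B\\-M_C&M_D\end{bmatrix},
\end{equation}
where $M$ is any pencil with $MN^T=P$ for $N=\diag(N_A,N_D)$.

In \cite{PQ} the state matrix is formed by $M_A$ and $K_A$. We use instead the state part of Definition \ref{def:equiv}, in the spirit of \cite{viewed}.

\begin{lem}\label{lem:PQ}
After its second block column is multiplied by a constant nonsingular matrix that depends only on $N_D$, the pencil \eqref{eq:L} satisfies $E\cL V=\diag(I,P)$, where
\[
E=\begin{bmatrix}I&0\\-M\wh N^T&I_{n+p}\end{bmatrix},\qquad V=\begin{bmatrix}\wh N^T&N^T\end{bmatrix}
\]
are unimodular matrices of the form \eqref{eq:EV}. The polynomial matrix $\wh N$ does not depend on $M$.
\end{lem}

\begin{proof}
Let $i\in\{A,D\}$. By the Kronecker canonical form, $\cN_r(K_i)$ has a minimal basis whose coefficient vectors are linearly independent. All minimal bases have the same number of coefficient vectors, and these always span $\cC(\cN_r(K_i))$. So the coefficient vectors of the columns of $N_i^T$ are independent, and there is a constant matrix $\wh K_i$ with $\wh K_iN_i^T=I$. After a constant change of columns we may assume that $\wh K_D=[\,0\ \ I_m\,]$.

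Put $\wh K=\diag(\wh K_A,\wh K_D)$ and $U=\left[\begin{smallmatrix}K\\ \wh K\end{smallmatrix}\right]$. For each $\la_0\in\F$, the kernel of $K(\la_0)$ is the column space of $N(\la_0)^T$, and $\wh K$ is injective on it. Thus $U$ is unimodular, and $V:=U^{-1}$ has the form $[\,\wh N^T\ \ N^T\,]$. The last $m$ rows of $U$, and hence those of $V$, are $[\,0\ \ I_m\,]$. Finally, $\cL V=\left[\begin{smallmatrix}I&0\\M\wh N^T&P\end{smallmatrix}\right]$.
\end{proof}

If the last $m$ rows of $N_D^T$ are $I_m$, as for the monomial, Chebyshev and Newton bases, no change of columns is needed.

\section{Bordered linearizations in $\F$}\label{sec:finite}

The data of this section and the next are as follows. We are given any realization \eqref{eq:R} and a $(\nu+p)\times(\nu+m)$ pencil $\cL=\cL_1\la+\cL_0$ with
\begin{equation}\label{eq:setting}
E\cL V=\diag(I_{\nu-n},P),\qquad E,\,V\text{ unimodular of the form \eqref{eq:EV}}.
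\end{equation}
By Lemma \ref{lem:PQ}, this covers every pencil of \cite{PQ}. It implies that $\cL^\st$ is regular and that $\cL$ has transfer function matrix $R$. We use the following submatrices:
\begin{itemize}
\item $\cF=\cF_1\la+\cF_0$ consists of the first $\nu$ rows of $\cL$, and $\cG$ of its first $\nu$ columns;
\item $W$ consists of the last $n+p$ rows of $E$, and $W_A$ of the first $n$ rows of $W$;
\item $Z$ consists of the last $n+m$ columns of $V$, and $Z_A$ of the first $n$ columns of $Z$.
\end{itemize}
We fix integers $d$ and $k$ such that
\begin{gather}
\deg P\le d,\qquad \deg W<d,\qquad \deg Z<d,\label{eq:d}\\
aA^{-1}\text{ is polynomial of degree at most }k-d\text{ for some nonzero }a\in\F[\la].\label{eq:k}
\end{gather}
Taking $a=\det A$ shows that $k=nd$ always satisfies \eqref{eq:k}. Since $aI_n=(aA^{-1})A$, condition \eqref{eq:k} gives $\deg a\le k$.

Transposing \eqref{eq:setting} interchanges $F,\cF,W$ with $G^T,\cG^T,Z^T$. Statements about the left side will therefore follow from those about the right side.

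We first identify the subspaces on which $\cL$ becomes minimal.

\begin{deff}\label{def:adm}
Let $\emptyset\neq\Omega\subseteq\F\cup\{\infty\}$. A subspace $\cX\subseteq\F^{\nu+m}$ is \emph{$\Omega$-admissible} for $\cF$ if
\begin{itemize}
\item[(i)] $\cX\supseteq\cC(\cN_r(\cF))$, and
\item[(ii)] $\cF(\la_0)\cX=\cF_1\cX+\cF_0\cX$ for all $\la_0\in\Omega$.
\end{itemize}
Admissibility of $\cY\subseteq\F^{\nu+p}$ for $\cG^T$ is defined in the same way.
\end{deff}

\begin{lem}\label{lem:compress}
Let $\cX$ and $\cY$ be $\Omega$-admissible for $\cF$ and $\cG^T$. Then they have basis matrices
\begin{equation}\label{eq:XY}
X=\begin{bmatrix}X_1&X_2\\0&I_m\end{bmatrix},\qquad Y=\begin{bmatrix}Y_1&Y_2\\0&I_p\end{bmatrix}
\end{equation}
such that $Y^T\cL X=\diag(0,\wh\cL)$, where $\wh\cL$ is a linear system matrix that has a regular (possibly empty) state matrix, has transfer function matrix $R$, and is minimal in $\Omega$.
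\end{lem}

\begin{proof}
As $\cL^\st$ is regular, $\cN_r(\cF)$ has a rational basis matrix $\Xi$ whose last $m$ rows are $I_m$, and $\cL\Xi=\left[\begin{smallmatrix}0\\R\end{smallmatrix}\right]$. By (i), for any basis matrix $X$ of $\cX$ we have $\Xi=X\Xi'$ with $\Xi'$ rational. So the last $m$ rows of $X$ have rank $m$, and $X$ can be chosen as in \eqref{eq:XY}. The same holds for $Y$.

Deleting the last $p$ rows of $Y^T\cL X$ leaves $Y_1^T\cF X$. Let $\la_0\in\Omega$ and let $w$ be a constant vector. By (ii),
\[
w^TY_1^T\cF(\la_0)X=0\quad\Longleftrightarrow\quad w^TY_1^T\cF(\la)X\equiv0 .
\]
Replace $Y_1$ by $Y_1Q$, where $Q$ is nonsingular and its first columns are a basis of the space of these vectors $w$. Then the first rows of $Y_1^T\cF X$ vanish, and the others are independent at every $\la_0\in\Omega$. The analogous change of $X_1$ does not affect this property. We obtain
\[
Y^T\cL X=\diag(0,\wh\cL),\qquad \wh\cL=\begin{bmatrix}\wh A&\wh B\\-\wh C&\wh D\end{bmatrix},
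\]
where $[\,\wh A\ \ \wh B\,]$ has full row rank and $\left[\begin{smallmatrix}\wh A\\-\wh C\end{smallmatrix}\right]$ has full column rank at every point of $\Omega$, and hence also over $\F(\la)$.

The last $m$ rows of $\Xi'$ are $I_m$, and $Y^T\cL X\,\Xi'=\left[\begin{smallmatrix}0\\R\end{smallmatrix}\right]$. So there is a rational matrix $\Xi''$ with
\[
\wh A\,\Xi''+\wh B=0,\qquad -\wh C\,\Xi''+\wh D=R .
\]
The first equation shows that $\wh A$ has the same rank as $[\,\wh A\ \ \wh B\,]$, so it has full row rank. By transposition it has full column rank. Thus $\wh A$ is regular, and the two equations give $R=\wh D+\wh C\wh A^{-1}\wh B$.
\end{proof}

Lemma \ref{lem:border} shows that the bases $X$ and $Y$ need not be computed. Let $\Theta_r$ and $\Theta_\ell$ be constant matrices with at least $\nu+m$ and $\nu+p$ columns, respectively. We say that $\Theta_r$ \emph{describes} the subspace of $\F^{\nu+m}$ formed by the last $\nu+m$ entries of the vectors in $\ker\Theta_r$, and similarly for $\Theta_\ell$. We write $\wt\cL:=\diag(0,\cL)$, with the zero block sized to fit the borders.

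\begin{lem}\label{lem:border}
Suppose that $\Theta_r$ and $\Theta_\ell$ describe $\Omega$-admissible subspaces for $\cF$ and $\cG^T$. Let $s_r=\rank\Theta_r$ and $s_\ell=\rank\Theta_\ell$, and let $\wh\cL$ be as in Lemma \ref{lem:compress}. Then
\begin{align*}
\text{\rm(a)}&\quad\begin{bmatrix}0&\Theta_r\\ \Theta_\ell^T&\wt\cL\end{bmatrix}\sim\diag\big(0,I_{s_r+s_\ell},\wh\cL\big),\\
\text{\rm(b)}&\quad\begin{bmatrix}0&0&\Theta_r\\0&0&\la\Theta_r\\ \Theta_\ell^T&\la\Theta_\ell^T&\wt\cL\end{bmatrix}\approx\diag\left(0,\begin{bmatrix}I_{s_\ell}&\la I_{s_\ell}\end{bmatrix},\begin{bmatrix}I_{s_r}\\ \la I_{s_r}\end{bmatrix},\wh\cL\right).
\end{align*}
\end{lem}

\begin{proof}
Let $X,Y$ be as in Lemma \ref{lem:compress}. The kernel of $\Theta_r$ has a basis matrix $\wt X=\left[\begin{smallmatrix}*&*\\0&X\end{smallmatrix}\right]$. Its last $m$ rows are $[\,0\ \ I_m\,]$, so it can be completed to a nonsingular matrix $[\,X_c\ \ \wt X\,]$ in which the last $m$ rows of $X_c$ vanish. The matrix $\Theta_rX_c$ has full column rank $s_r$. Choose a nonsingular $Q_r$ with $Q_r\Theta_rX_c=\left[\begin{smallmatrix}0\\I_{s_r}\end{smallmatrix}\right]$. Define $\wt Y$, $Y_c$ and $Q_\ell$ in the same way from $\Theta_\ell$.

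Multiply the pencil in (a) by $\diag(Q_r,[\,Y_c\ \ \wt Y\,]^T)$ on the left and by $\diag(Q_\ell^T,[\,X_c\ \ \wt X\,])$ on the right. These factors have the form \eqref{eq:EV}, and the product is
\begin{equation}\label{eq:reduced}
\begin{bmatrix}0&0&0&0\\0&0&I_{s_r}&0\\0&I_{s_\ell}&*&*\\0&0&*&\wt Y^T\wt\cL\wt X\end{bmatrix},\qquad \wt Y^T\wt\cL\wt X=\diag(0,\wh\cL),
\end{equation}
where each $*$ is a pencil. Polynomial multiples of the second block column clear the two starred blocks in the third block row. A polynomial multiple of the second block row clears the remaining one. These operations have the form \eqref{eq:EV}, and a permutation of the state rows and columns gives (a).

For (b), use $Q_r$ and $Q_\ell^T$ twice. After a permutation we reach \eqref{eq:reduced} with $I_{s_\ell}$ replaced by $[\,I_{s_\ell}\ \ \la I_{s_\ell}\,]$ and $I_{s_r}$ by $\left[\begin{smallmatrix}I_{s_r}\\ \la I_{s_r}\end{smallmatrix}\right]$. The starred blocks have degree at most one, so they are now cleared by constant operations.
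\end{proof}

We now choose the borders. Let $\Theta_r$ and $\Theta_\ell$ be the matrices of the $\F$-linear maps
\begin{equation}\label{eq:Theta}
\begin{aligned}
\Theta_r:\ (q,x)&\longmapsto F(\la)q(\la)+W_A(\la)\cL_1x,&& q\in\F[\la]^{n+m},\ \deg q<k,\ x\in\F^{\nu+m},\\
\Theta_\ell:\ (q,y)&\longmapsto G(\la)^Tq(\la)+Z_A(\la)^T\cL_1^Ty,&& q\in\F[\la]^{n+p},\ \deg q<k,\ y\in\F^{\nu+p}.
\end{aligned}
\end{equation}
The values are vectors in $\F[\la]^n$ of degree less than $k+d$, so both matrices have $n(k+d)$ rows. Polynomial vectors may be represented by their coefficients in any bases. In the monomial basis, the part of each matrix that acts on $q$ is block Toeplitz.

\begin{theo}\label{thm:main}
Let $R=D+CA^{-1}B$ be any realization, minimal or not. Let $\cL$, $d$ and $k$ satisfy \eqref{eq:setting}--\eqref{eq:k}, and let $\Theta_r,\Theta_\ell$ be as in \eqref{eq:Theta}. Then
\[
\cM(\la):=\begin{bmatrix}0&\Theta_r\\ \Theta_\ell^T&\wt\cL(\la)\end{bmatrix}\ \sim\ \diag\big(0,I,\wh\cL(\la)\big),
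\]
where $\wh\cL$ is a linear system matrix with transfer function matrix $R$ that is minimal in $\F$. In particular:
\begin{itemize}
\item[\rm(a)] the finite elementary divisors of $\cM$ are the finite zero elementary divisors of $R$;
\item[\rm(b)] the finite elementary divisors of $\cM^\st$ are the finite pole elementary divisors of $R$;
\item[\rm(c)] $\rank R=\rank\cM-\rank\cM^\st$.
\end{itemize}
\end{theo}

\begin{proof}
Statements (a)--(c) follow from the equivalence and Theorem \ref{thm:Rosen}. By Lemma \ref{lem:border}(a) and transposition, it is enough to show that the subspace $\cX$ described by $\Theta_r$ is $\F$-admissible for $\cF$.

First, we show that the bound on $\deg q$ is no restriction, that is,
\begin{equation}\label{eq:X1}
\cX=\{x: W_A\cL_1x\in F\,\F[\la]^{n+m}\}.
\end{equation}
Suppose that $g:=W_A\cL_1x$ equals $Av+Bu$ for polynomial vectors $v,u$. With $a$ as in \eqref{eq:k}, write $u=at+u'$ with $\deg u'<\deg a\le k$, and put $v':=v+(aA^{-1})Bt$. Then $v'$ is polynomial and $Av'+Bu'=g$. Since $\deg g<d$, the identity $av'=(aA^{-1})(g-Bu')$ gives
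\[
\deg a+\deg v'\le(k-d)+(d+\deg a-1).
\]
Thus $\deg v'<k$, and $q=-\left[\begin{smallmatrix}v'\\u'\end{smallmatrix}\right]$ shows that $x\in\cX$. The other inclusion is clear.

Second, the first $\nu$ rows of \eqref{eq:setting} read
\begin{equation}\label{eq:FF}
E_{11}\cF V=\diag(I_{\nu-n},F).
\end{equation}
So a polynomial vector $h$ belongs to $\cF\,\F[\la]^{\nu+m}$ if and only if the last $n$ entries of $E_{11}h$ form a vector in $F\,\F[\la]^{n+m}$. For $h=\cF_1x$ these entries are $W_A\cL_1x$. Hence \eqref{eq:X1} becomes
\begin{equation}\label{eq:X2}
\cX=\{x:\cF_1x\in\cF\,\F[\la]^{\nu+m}\}.
\end{equation}

Third, let $z$ be a polynomial vector for which $\cF z$ is constant, and let $\la_0\in\F$. Then $\cF(\la)z(\la)=\cF(\la_0)z(\la_0)$ and $\cF(\la)=\cF(\la_0)+(\la-\la_0)\cF_1$, so
\[
\cF_1z(\la_0)=-\cF(\la)\,\frac{z(\la)-z(\la_0)}{\la-\la_0}.
\]
By \eqref{eq:X2}, $z(\la_0)\in\cX$. Taking for $z$ the polynomial null vectors of $\cF$ gives condition (i) of Definition \ref{def:adm}.

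Now let $x\in\cX$, and choose a polynomial $z$ with $\cF z=\cF_1x$. Then $\cF_1x=\cF(\la_0)z(\la_0)\in\cF(\la_0)\cX$. Consequently $\cF_0x=\cF(\la_0)x-\la_0\cF_1x$ also lies in $\cF(\la_0)\cX$. This proves condition (ii).
\end{proof}

\begin{rem}
If $F$ has no eigenvalues in a nonempty set $\Omega\subseteq\F$, then \eqref{eq:FF} shows that the whole space $\F^{\nu+m}$ is $\Omega$-admissible. The border $\Theta_r$ may then be omitted, and the conclusions hold in $\Omega$. The same applies to $G$ and $\Theta_\ell$. Omitting both borders gives back the spectral statement of \cite[Theorem 3.4]{PQ}.
\end{rem}

Example \ref{ex:frob} makes the construction explicit in the monomial basis.

\begin{example}\label{ex:frob}
For $Q=\sum_{i=0}^dQ_i\la^i$, let $Q^{(j)}:=Q_d\la^j+Q_{d-1}\la^{j-1}+\dots+Q_{d-j}$. In \eqref{eq:L} take
\[
K_A=\begin{bmatrix}-I_n&\la I_n&&\\&\ddots&\ddots&\\&&-I_n&\la I_n\end{bmatrix},\qquad
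N_A^T=\begin{bmatrix}\la^{d-1}I_n\\ \vdots\\ I_n\end{bmatrix},\qquad
M_A=\begin{bmatrix}A^{(1)}&A_{d-2}&\cdots&A_0\end{bmatrix},
\]
and choose $K_D,N_D,M_B,M_C,M_D$ in the same way. For $d=1$ this means $\cL=P$. With $H=\left[\begin{smallmatrix}B\\D\end{smallmatrix}\right]$, Lemma \ref{lem:PQ} gives $Z=N^T$ and
\[
W=\begin{bmatrix}G^{(1)}&\cdots&G^{(d-1)}&H^{(1)}&\cdots&H^{(d-1)}&I_{n+p}\end{bmatrix}.
\]
Thus \eqref{eq:d} holds, and
\begin{align*}
W_A\cL_1&=\begin{bmatrix}A^{(0)}&\cdots&A^{(d-1)}&B^{(0)}&\cdots&B^{(d-1)}\end{bmatrix},\\
Z_A^T\cL_1^T&=\begin{bmatrix}\la^{d-2}I_n&\cdots&I_n&0&G_d^T\la^{d-1}\end{bmatrix}.
\end{align*}
Up to sign, every entry of the two coefficients of $\cM$ is $0$, $1$ or an entry of some $P_i$. Here $\nu+m=(n+m)d$, so for $m=p$ the pencil $\cM$ is square of order $(2n+m)(k+d)$.
\end{example}

\begin{rem}
In other polynomial bases one fixes $K$ and lets $M$ depend linearly on $P$. Then $Z=N^T$ is fixed and $W\cL_1=[M]_1-M\wh N^T[K]_1$. So $\cM$ is again affine in the coefficients of $P$.

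The choice $k=nd$ covers the worst case. Sums of $t$ scalar rational terms with matrix coefficients lead to $A=\diag(a_1I,\dots,a_tI)$ with scalar polynomials $a_i$. Then $a=a_1\cdots a_t$ shows that $k=td$ is enough, whatever $n$ is.
\end{rem}

\section{Bordered linearizations at infinity}\label{sec:inf}

The equivalence in Theorem \ref{thm:main} is only unimodular, so it says nothing about infinity or about minimal indices. To control these we need subspaces that are admissible also at $\infty$, and part (b) of Lemma \ref{lem:border}.

Put $\sigma:=k+d-1$. Let $\Gamma_r$ and $\Gamma_\ell$ be the matrices of the $\F$-linear maps
\begin{equation}\label{eq:Gamma}
\begin{aligned}
\Gamma_r:\ (q,x)&\longmapsto\big(Fq,\ [Zq]_\sigma-x\big),&&q\in\F[\la]^{n+m},\ \deg q\le k+\sigma,\ x\in\F^{\nu+m},\\
\Gamma_\ell:\ (q,y)&\longmapsto\big(G^Tq,\ [W^Tq]_\sigma-y\big),&&q\in\F[\la]^{n+p},\ \deg q\le k+\sigma,\ y\in\F^{\nu+p}.
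\end{aligned}
\end{equation}

\begin{theo}\label{thm:inf}
Let $R=D+CA^{-1}B$ be any realization, and let $\cL$, $d$ and $k$ satisfy \eqref{eq:setting}--\eqref{eq:k}. Put $s_r=\rank\Gamma_r$ and $s_\ell=\rank\Gamma_\ell$. Then
\begin{equation}\label{eq:S}
\cS(\la):=\begin{bmatrix}0&0&\Gamma_r\\0&0&\la\Gamma_r\\ \Gamma_\ell^T&\la\Gamma_\ell^T&\wt\cL(\la)\end{bmatrix}\approx
\diag\left(0,\begin{bmatrix}I_{s_\ell}&\la I_{s_\ell}\end{bmatrix},\begin{bmatrix}I_{s_r}\\ \la I_{s_r}\end{bmatrix},\wh\cL(\la)\right),
\end{equation}
where $\wh\cL$ is a strongly minimal linear system matrix with transfer function matrix $R$. Statements {\rm(a)--(c)} of Theorem \ref{thm:main} hold with $\cS$ in place of $\cM$.

Moreover, let $e_1\le\dots\le e_t$ and $\wt e_1\le\dots\le\wt e_u$ be the positive partial multiplicities at infinity of $\cS^\st$ and of $\cS$, respectively, and let $r=\rank R$. Then the invariant orders of $R$ at infinity are
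\[
(-e_t,\dots,-e_1,\underbrace{0,\dots,0}_{r-t-u},\wt e_1,\dots,\wt e_u)-(1,\dots,1).
\]
\end{theo}

\begin{proof}
Let $\cX$ be the subspace described by $\Gamma_r$, that is,
\[
\cX=\{[Zq]_\sigma: Fq=0,\ \deg q\le k+\sigma\}.
\]
We claim that $\cX=\cC(\cN_r(\cF))$. By \eqref{eq:FF}, $\cN_r(\cF)=Z\cN_r(F)$, which gives one inclusion. For the other, observe that the columns $b_1,\dots,b_m$ of $\left[\begin{smallmatrix}-aA^{-1}B\\aI_m\end{smallmatrix}\right]$ are a polynomial basis of $\cN_r(F)$ of degree at most $k$. So the vectors $Zb_j$ are a polynomial basis of $\cN_r(\cF)$ of degree at most $\sigma$. For $0\le i\le\sigma$ we have
\[
[Zb_j]_i=[Z\la^{\sigma-i}b_j]_\sigma\in\cX ,
\]
and the claim follows.

Next, let $\la_0\in\F$, and expand a polynomial null vector of $\cF$ as $\sum_iz_i(\la-\la_0)^i$. Then
\[
\cF(\la_0)z_i+\cF_1z_{i-1}=0\qquad\text{for all }i,
\]
where coefficients outside the range of the sum are zero. As the null vector varies, the $z_i$ span $\cX$. Hence $\cF(\la_0)\cX=\cF_1\cX$ for every $\la_0\in\F$, and in particular $\cF_0\cX=\cF_1\cX$. So $\cX$ is $(\F\cup\{\infty\})$-admissible. By transposition the same holds for the subspace described by $\Gamma_\ell$, and Lemma \ref{lem:border}(b) gives \eqref{eq:S}.

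The first three blocks on the right of \eqref{eq:S} have no finite or infinite elementary divisors. Therefore $\cS$ and $\cS^\st$ have the same elementary divisors, finite and infinite, as $\wh\cL$ and $\wh\cL^\st$. This gives (a)--(c).

Finally, $\rev_1\wh\cL$ is minimal at $0$ and has transfer function matrix $\la R(1/\la)$. By Theorem \ref{thm:Rosen}, the invariant orders of $\la R(1/\la)$ at $0$ are $-e_t,\dots,-e_1,0,\dots,0,\wt e_1,\dots,\wt e_u$. Subtracting $1$ gives those of $R(1/\la)$.
\end{proof}

For the pencil of Example \ref{ex:frob}, the entries of $\cS$ are again copied from the data. If $m=p$, its order is $(6n+2m)(k+d)+2(n+m)d$, which is less than four times the order of $\cM$.

\section{An illustrative example}\label{sec:ex}

Let $\F=\mathbb{C}$ and $n=m=p=d=k=1$. For a parameter $t$, consider
\[
R(\la)=\la+1\cdot(\la-1)^{-1}(\la-t)=\frac{\la^2-t}{\la-1},\qquad
\cL(\la)=P(\la)=\begin{bmatrix}\la-1&\la-t\\-1&\la\end{bmatrix}.
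\]
At $t=1$ we have $R(\la)=\la+1$. The pencil $\cL$ still has the eigenvalues $\pm1$, and its state matrix still has the eigenvalue $1$. So it reports both a false zero and a false pole.

Ordering coefficients by decreasing powers of $\la$, Theorem \ref{thm:main} gives
\[
\cM(\la)=\left[\begin{array}{cc|cccc}
0&0&1&1&0&0\\
0&0&-1&-t&1&1\\ \hline
1&-1&0&0&0&0\\
0&-1&0&0&0&0\\
0&1&0&0&\la-1&\la-t\\
0&0&0&0&-1&\la
\end{array}\right].
\]
Here $\det\cM=\pm(t-1)(\la^2-t)$ and $\det\cM^\st=\pm(t-1)(\la-1)$, so the zeros and the pole are correct for $t\ne1$.

For $t=1$ the borders describe $\cX=\operatorname{span}\{[\,-1\ \ 1\,]^T\}$ and $\cY=\mathbb{C}^2$. Then $Y^T\cL X=[\,0\ \ \la+1\,]^T$ and $\cM\sim\diag(0_{1\times1},I_4,\la+1)$. The only finite eigenvalue of $\cM$ is $-1$, and $\cM^\st$ has none. The cancellation has lowered the rank of the pencil instead of leaving a spurious eigenvalue. Section \ref{sec:lower} shows that such a drop in rank cannot be avoided.

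\section{Recovery of eigenvectors, minimal bases and minimal indices}\label{sec:rec}

In this section $\cM$ and $\cS$ are as in Theorems \ref{thm:main} and \ref{thm:inf}, and $\pi(z)$ denotes the last $m$ entries of a vector $z$. We treat the right side. The left side is obtained by transposition, using the last $p$ entries.

\subsection{Recovery of eigenvectors}

The next result applies also at points where $A$ is singular, which are excluded in the eigenvector recovery of \cite{PQ}.

\begin{prop}
If $\la_0\in\F$ is not a pole of $R$, then $\pi(\ker\cM(\la_0))=\pi(\ker\cS(\la_0))=\ker R(\la_0)$.
\end{prop}

\begin{proof}
The transformations $V$ in \eqref{eq:EV} preserve $\pi$. So each of the first two spaces equals $\pi(\ker\wh\cL(\la_0))$ for the corresponding $\wh\cL$. By Theorem \ref{thm:Rosen}, $\wh\cL^\st(\la_0)$ is invertible, and its Schur complement in $\wh\cL(\la_0)$ is $R(\la_0)$.
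\end{proof}

\subsection{Recovery of minimal bases and minimal indices}

\begin{theo}\label{thm:minind}
For every realization of $R$ the following hold.
\begin{itemize}
\item[\rm(a)] The right minimal indices of $\cS^\st$ are all $0$ or $1$. Removing them from the list of right minimal indices of $\cS$ leaves exactly the right minimal indices of $R$.
\item[\rm(b)] Let $z_1,z_2,\dots$ be a right minimal basis of $\cS$, ordered by nondecreasing degree. Discard each $\pi(z_i)$ that lies in the $\F(\la)$-span of the preceding ones. The remaining vectors are a right minimal basis of $R$.
\end{itemize}
\end{theo}

\begin{proof}
We first recall why $\wh\cL$ and $R$ have the same minimal indices; see \cite{linsys,PQ}. Write $\wh\cL=[\,\wh G\ \ \wh H\,]$, where $\wh H$ has $m$ columns. The map $\pi$ is an isomorphism from $\cN_r(\wh\cL)$ onto $\cN_r(R)$. Let $\left[\begin{smallmatrix}v\\u\end{smallmatrix}\right]\in\cN_r(\wh\cL)$, with $u$ polynomial of degree at most $j$. Then $\wh Gv=-\wh Hu$ is polynomial of degree at most $j+1$. Since $\wh G$ has full column rank at all finite points, $v$ has no finite poles and is polynomial. Since $\wh G(\infty)$ has full column rank, $\deg v\le j$. So $\pi$ is a degree-preserving bijection between the polynomial null vectors of $\wh\cL$ and those of $R$. By \eqref{eq:count}, their right minimal indices agree.

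The first three blocks in \eqref{eq:S} are common to $\cS$ and $\cS^\st$, and their minimal indices are $0$ or $1$. As $\wh\cL^\st$ is regular, (a) follows.

The transformations in \eqref{eq:S} are constant and preserve $\pi$. Hence, for each $j$, $\pi$ maps the polynomial null vectors of $\cS$ of degree at most $j$ onto those of $R$. It follows that the vectors $\pi(z_i)$ with $\deg z_i\le j$ span the same space as the null vectors of $R$ of degree at most $j$. By \eqref{eq:count}, the number of them that are retained equals the number of right minimal indices of $R$ not exceeding $j$. Since $\deg\pi(z_i)\le\deg z_i$, the retained vectors form a polynomial basis of $\cN_r(R)$ whose sum of degrees is at most the sum of the minimal indices. This proves (b).
\end{proof}

\section{Lower bounds for direct constructions}\label{sec:lower}

Fix $n,m,p,d\ge1$ and put $\mu=\min\{m,p\}$. We now compare $\cM$ with all other ways of writing down a pencil from the coefficients of a realization.

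\begin{deff}
A \emph{rule of degree} $\gamma$ assigns to each matrix $P$ as in \eqref{eq:P}, of degree at most $d$, a pencil $\cT_P$ of fixed size. The entries of the two coefficients of $\cT_P$ are required to be polynomials of degree at most $\gamma$ in the entries of the coefficients of $P$. The rule is \emph{exact} if, whenever $A$ is regular, the set of finite eigenvalues of $\cT_P$ is the set of finite zeros of $R$. The \emph{rank} of the rule is $\varrho:=\max_P\rank\cT_P$.
\end{deff}

Exactness asks nothing about multiplicities, poles or infinity. The definition does not depend on the polynomial bases used for the blocks of $P$. Every $\cT_P$ has at least $\varrho$ rows and $\varrho$ columns.

\begin{theo}\label{thm:lower}
Every exact rule of degree $\gamma$ has the following properties.
\begin{itemize}
\item[\rm(a)] $\gamma\varrho\ge2n(n+1)d+n+\mu$ and $\varrho\ge(n+\mu)d$.
\item[\rm(b)] There are two realizations, both with $\rank R=\mu$, whose pencils $\cT_P$ have different ranks. In particular, if $m=p$, then $\cT_P$ is singular for some realization of a regular $R$.
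\end{itemize}
Consequently, no rule of any degree yields, for every realization, a linearization of $R$ in $\F$ in the sense of \cite{local}.
\end{theo}

\begin{proof}
See Appendix \ref{app}.
\end{proof}

Consider the pencil $\cM$ of Example \ref{ex:frob} with $k=nd$, and apply the construction to $P^T$ instead if $m>p$. By Theorem \ref{thm:main}, this is an exact rule of degree $1$.

\begin{cor}\label{cor:opt}
Among the exact rules of degree $1$, this rule has the following properties.
\begin{itemize}
\item[\rm(a)] Its rank is at most $2n(n+1)d+(n+\mu)d$. This is at most twice the least possible rank, and it is the least possible rank if $d=1$.
\item[\rm(b)] If $m=p$, its order $(2n+m)(n+1)d$ is less than $1+m/(2n)$ times the least possible number of rows or columns. If $m=p=d=1$, its order $(2n+1)(n+1)$ is the least possible.
\end{itemize}
\end{cor}

\begin{proof}
We may assume that $m\le p$. Each of $\Theta_r$ and $\Theta_\ell$ has $n(n+1)d$ rows, and $\cL$ has $(n+m)d$ columns. This gives the bound on the rank. The order was computed in Example \ref{ex:frob}. The remaining statements follow by comparison with Theorem \ref{thm:lower}(a).
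\end{proof}

\section{Conclusions and future work}\label{sec:concl}

The minimality hypotheses of \cite{PQ} can be traded for explicit borders. The resulting pencils determine the zeros, poles, minimal indices and eigenvectors of $R$ from an arbitrary realization. For constructions that are affine in the data, additional singular structure and a size of order at least $n^2d$ are necessary.

Some questions remain. We have not determined the least rank for $d>1$, nor the least order outside the case $m=p=d=1$. When $m$ is much larger than $n$, our bounds on the order are far apart. All our results concern exact arithmetic. Computing the eigenvalues of a singular pencil still involves rank decisions, and we make no claim about the numerical stability or the cost of doing so for $\cM$ or $\cS$.

\appendix

\section{Proof of Theorem \ref{thm:lower}}\label{app}

\begin{proof}
Topological terms refer to the Zariski topology. We restrict the rule to the linear space $\mathbb{V}$ of matrices of degree at most $d$ of the form
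\[
P=\diag(P',g_2,\dots,g_\mu,0),\qquad P'=\begin{bmatrix}A&b\\-c^T&g_1\end{bmatrix}\in\F[\la]^{(n+1)\times(n+1)},
\]
where the $g_i$ are scalar polynomials. Put $\delta_1:=\det P'(\la)$, $\delta_i:=g_i(\la)$ for $2\le i\le\mu$, and $\delta:=\delta_1\cdots\delta_\mu$. We regard these as polynomials in $\la$ and in the coordinates of $\mathbb{V}$.

Call $P$ \emph{good} if neither $\det A$ nor $\delta$ is the zero polynomial in $\la$. This is an open condition. For good $P$,
\[
R=\diag(\delta_1/\det A,\ \delta_2,\dots,\delta_\mu,\ 0)
\]
has rank $\mu$. A point $\la_0\in\F$ is a zero of $R$ exactly when one of these $\mu$ rational functions vanishes at $\la_0$.

Let $\varrho'\le\varrho$ be the largest rank of $\cT_P$ for $P\in\mathbb{V}$. It is positive, because some $\cT_P$ has an eigenvalue. Let $\Delta(P,\la)$ denote an arbitrary $\varrho'\times\varrho'$ minor of $\cT_P(\la)$.

\medskip\noindent\emph{Step 1: $\delta$ divides $\Delta$.}
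Replacing the constant coefficient of $P$ by $P(\la)$ is an invertible polynomial change of variables. It turns $\delta_1$ into a generic determinant and the other $\delta_i$ into distinct variables. So the $\delta_i$ are irreducible and pairwise non-proportional.

On the hypersurface $\delta_i=0$, consider the points $(P,\la_0)$ with $P$ good and $\det A(\la_0)\ne0$. They form an open subset. It is nonempty: take $A=I_n$, $b=c=0$, $g_i=\la$, $g_j=1$ for $j\neq i$, and $\la_0=0$. Hence it is dense. At each of its points $\la_0$ is a zero of $R$, so exactness gives
\[
\rank\cT_P(\la_0)<\rank\cT_P\le\varrho' .
\]
Thus $\Delta$ vanishes on the whole hypersurface, and $\delta_i$ divides $\Delta$.

\medskip\noindent\emph{Step 2: the rank drops at non-minimal realizations.}
Let $F':=[\,A\ \ b\,]$, and let $F'(\infty)$ be its coefficient of $\la^d$. The set
\[
\mathcal I=\{(P,[y],\la_0)\in\mathbb{V}\times\mathbb{P}^{n-1}\times\mathbb{P}^1:\ y^TF'(\la_0)=0\}
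\]
is a vector bundle over $\mathbb{P}^{n-1}\times\mathbb{P}^1$, so it is irreducible. Let $\mathcal Z\subseteq\mathbb{V}$ be its projection. At the points of $\mathcal I$ with $\la_0$ finite, both $\delta_1$ and $\det A$ vanish at $\la_0$.

Consider the open subset of $\mathcal I$ on which $\la_0$ is finite, $P$ is good, and $\la_0$ is a simple root of $\delta$. It is nonempty: take $A=\diag(\la,I_{n-1})$, $b=c=0$, all $g_i=1$, $y=[\,1\ 0\ \cdots\ 0\,]^T$ and $\la_0=0$. On this subset the factor $\la-\la_0$ of $\delta_1$ is cancelled by $\det A$, and no other $\delta_i$ vanishes at $\la_0$. So $\la_0$ is not a zero of $R$ and, by exactness, it is not an eigenvalue of $\cT_P$. By Step 1, however, all $\varrho'\times\varrho'$ minors vanish at $(P,\la_0)$. Therefore
\begin{equation}\label{eq:drop}
\rank\cT_P=\rank\cT_P(\la_0)<\varrho' .
\end{equation}
By density, $\Delta(P,\la)$ vanishes identically in $\la$ for every $P\in\mathcal Z$.

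\medskip\noindent\emph{Step 3: the equation of $\mathcal Z$.}
Let $T(F')$ be the matrix of the map $q\mapsto F'q$, from vectors in $\F[\la]^{n+1}$ of degree less than $nd$ to vectors in $\F[\la]^n$ of degree less than $(n+1)d$. It is square of order $n(n+1)d$, and its entries are linear in $P$. Put $\Res_r:=\det T(F')$.

If $y^TF'(\la_0)=0$ for some $y\neq0$ and $\la_0\in\mathbb{P}^1$, then the map is not onto, so $\Res_r=0$. Suppose instead that $F'$ has rank $n$ at every point of $\mathbb{P}^1$. Then the vector of its signed maximal minors has degree exactly $nd$ and does not vanish at any point of $\F$. Every polynomial null vector of $F'$ is a polynomial multiple of this vector, so the map is injective. Thus the zero set of $\Res_r$ is the irreducible set $\mathcal Z$.

To show that $\Res_r$ is irreducible, it now suffices to find a point of $\mathcal Z$ at which its gradient is nonzero. Take
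\[
F^0=\begin{bmatrix}-\la&\la^d&&&\\&-1&\la^d&&\\&&\ddots&\ddots&\\&&&-1&\la^d\end{bmatrix},\qquad
\xi=\begin{bmatrix}\la^{nd-1}&\la^{(n-1)d}&\cdots&\la^d&1\end{bmatrix}^T.
\]
The polynomial null vectors of $F^0$ are the polynomial multiples of $\xi$, so $\ker T(F^0)$ is spanned by $\xi$. The left kernel is then also one-dimensional. It is spanned by the functional $\phi$ that evaluates the first entry at $\la=0$. Hence the adjugate of $T(F^0)$ is $\kappa\,\xi\phi$ for some $\kappa\ne0$. Let $F^1$ have a $1$ in position $(1,n+1)$ and zeros elsewhere. Jacobi's formula gives
\[
\frac{d}{d\tau}\det T(F^0+\tau F^1)\Big|_{\tau=0}=\kappa\,\phi(F^1\xi)=\kappa\ne0 .
\]
So $\Res_r$ is irreducible, it has degree $n(n+1)d$, and it depends on $b$. By Step 2, it divides $\Delta$.

\medskip\noindent\emph{Step 4: counting degrees.}
Steps 2 and 3, applied to $[\,A^T\ \ {-c}\,]$, give another irreducible factor $\Res_\ell$ of $\Delta$, also of degree $n(n+1)d$. It does not depend on $b$, so it is not proportional to $\Res_r$. Neither of these two factors involves $\la$, whereas every $\delta_i$ does. We conclude that
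\[
\Res_r\cdot\Res_\ell\cdot\,\delta\quad\text{divides}\quad\Delta .
\]
Choose $\Delta\neq0$. Its degree is at most $\gamma\varrho'$ in the coordinates of $\mathbb{V}$ and at most $\varrho'$ in $\la$. The corresponding degrees of the divisor are $2n(n+1)d+n+\mu$ and $(n+\mu)d$. This proves (a).

The rank of $\cT_P$ equals $\varrho'$ on a nonempty open subset of $\mathbb{V}$, and hence for some good $P$. By \eqref{eq:drop}, it is smaller for some other good $P$. This proves (b).

Finally, a rule that always gave a linearization in $\F$ would be exact and would satisfy $\dim\cN_r(\cT_P)=\dim\cN_r(R)$. Since the size of $\cT_P$ is fixed, this contradicts (b).
\end{proof}

\end{document}
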